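# A KUPKA-SMALE THEOREM FOR THREE-DIMENSIONAL NAVIER-STOKES FLOW WITH ANALYTIC FORCE UNDER LOCAL DOMAIN VARIATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study strong solutions of the incompressible Navier-Stokes equations in a bounded $C^2$-domain of $\mathbb R^3$. The flow is driven by a real analytic force, which may be zero, and by smooth boundary data with no net flux through any boundary component. The viscosity and the data are fixed, independent of time and of arbitrary size. The domain is varied by $C^k$-transformations, $2\le k\le\infty$, inside an arbitrarily small ball in which the wall is at rest. We prove that, for a residual set of transformations, all steady flows and all time-periodic flows are hyperbolic and all connections between them are transverse. For these shapes there are finitely many steady flows, and every steady or periodic flow, together with its period, depends analytically on the transformation. The proof shows that a degeneracy which persists under boundary variations also persists, to first order, under a large class of nonlinear feedback forces in the interior.

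**Key words.** shape optimization, method of mappings, Navier-Stokes equations, Kupka-Smale theorem, periodic orbits, generic hyperbolicity

**AMS subject classifications.** 35Q30, 37C20, 49Q10, 76D55

## 1. Introduction.

This paper asks whether the steady and time-periodic motions of a viscous fluid respond regularly to changes of the shape when the Reynolds number is not small. Such motions, for example periodic vortex shedding behind a body, are natural states for design problems over long times.

Existing shape calculus obtains the invertibility of the linearized equation from small data or from a finite time horizon. Bello, Fernández-Cara, Lemoine and Simon [4] differentiate the steady drag in the uniqueness regime. Fischer, Lindemann, Ulbrich and Ulbrich [12] prove Fréchet differentiability of the unsteady flow on a finite time interval under transformations of very low regularity, with a smallness condition in three dimensions. For large data a steady or periodic flow can be degenerate, and it may then split or disappear when the shape changes. We show that this does not happen for a generic shape.

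More precisely, fix a bounded connected $C^2$-domain in $\mathbb R^3$, a viscosity, a real analytic force and smooth boundary data without net flux through any boundary component. Vary the domain by $C^k$-diffeomorphisms, $k\ge2$, in one small ball where the wall is at rest. Theorem 4.1 states that, for a residual set of these variations, all steady and periodic strong solutions are hyperbolic and all connecting strong solutions are transverse. This is the conclusion of the theorem of Kupka and Smale [17, 22], in which the whole vector field may be perturbed. Here the equation and its data stay fixed. We make no claim about global existence of strong solutions. The proof uses the dimension three and the analyticity of the force.

Foias and Temam [13] proved that steady flows are nondegenerate for generic forces, and Saut and Temam [21] did so for generic boundary values. Genericity with respect to the domain is developed in Henry's book [15]. For the linear Stokes operator, generic simplicity of the spectrum is due to Ortega and Zuazua [19] in two dimensions and to Chitour, Kateb and Long [9] in three. Generic transversality is known for scalar parabolic equations when the nonlinearity may be varied, by work of Brunovský and Poláčik [7] and of Brunovský, Joly and Raugel [6]. We know of no earlier theorem on generic hyperbolicity of periodic Navier-Stokes flows, or on generic transversality, under time-independent variations of the force or the domain. With respect to the domain, the steady case also appears to be new.

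The difficulty is that a shape variation does not depend on time. The usual Sard-Smale argument only shows that a time average of the product of the wall shear stresses of the flow and of an adjoint state vanishes. There is no evident way to conclude from this that the adjoint state is zero. We proceed in three other steps.

1. The persistence of a solution is expressed as one identity $G=0$. The function $G$ is analytic in the shape and continuous under very rough changes of the domain.
2. We continue this identity along shapes that grow thin hairs with beads at their ends. The hairs become invisible, and the beads homogenize to a friction term in the interior.
3. Rapidly oscillating friction terms interact with the convection and generate nonlinear feedback terms. These can single out one instant on an orbit.

Several ingredients have precedents. Analytic continuation along paths of domains is used for the Laplace spectrum in [16, 20]. Oscillating variations are the main tool of [15]. The homogenization step is that of Allaire [2], see also [10]. The product in Section 4.6 is a version of the symmetric product of vibrational control [8], and its iteration follows the saturation idea of [1]. Section 3 is related to deflation [18], and the treatment of connections as Fredholm problems is classical, see [5].

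Section 2 contains the setting, and Section 3 an abstract elimination theorem. The main theorem is stated and proved in Section 4. Section 5 draws the consequences for shape derivatives.

## 2. Navier-Stokes flows on variable domains.

### 2.1. Admissible transformations and data.

ASSUMPTION 2.1. *The set $\Omega_{\rm ref}\subset\mathbb R^3$ is a bounded connected $C^2$-domain, $O$ is an open ball centered on $\partial\Omega_{\rm ref}$, and $D=\Omega_{\rm ref}\cup O$. The viscosity $\nu$ is positive. The force $f\in\mathbf C_c^\infty(\mathbb R^3)$ is real analytic near $\overline D$. The field $v_b\in\mathbf C_c^\infty(\mathbb R^3)$ is solenoidal and vanishes on $O$. For a fixed $2\le k\le\infty$,*
$$U=\{h\in\mathbf C^k(\mathbb R^3):h=0\text{ outside }O\},\qquad T_{\rm ad}=\{\tau\in{\rm id}+U:\tau\text{ is a diffeomorphism}\}.$$

The set $T_{\rm ad}$ is open in ${\rm id}+U$, so it is a separable Baire space. Each $\tau\in T_{\rm ad}$ maps $O$ onto itself. By scaling we assume $\nu=1$ until Section 5.

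### 2.2. Steady, periodic and connecting flows.

For an open set $\Omega\subset D$, let $\mathcal V(\Omega)$ be the solenoidal test fields, and let $H(\Omega)$ and $V(\Omega)$ be their closures in $\mathbf L^2$ and $\mathbf H^1$. These fields are extended by zero. For Lipschitz $\Omega$, the space $V(\Omega)$ consists of all solenoidal fields in $\mathbf H^1(\mathbb R^3)$ that vanish a.e. outside $\Omega$ [23, Ch. I].

On $\Omega=\tau(\Omega_{\rm ref})$ we consider the Navier-Stokes equations with force $f$ and boundary values $v_b$. A *flow* on an interval $I$ is a field $v=v_b+u$, $u\in C(I;V)$, with
$$u_t+Au=F(u):=f+\Delta v_b-\operatorname{div}(v\otimes v)\quad\text{in }V^*,\tag{2.1}$$
where $A$ is the Stokes operator. These are the usual strong solutions. The linearized and adjoint equations are
$$\Phi_t+A\Phi=F'(u)\Phi,\qquad-\Psi_t+A\Psi=F'(u)^*\Psi.\tag{2.2}$$

DEFINITION 2.2. *A steady flow is hyperbolic if $A-F'(u)$ has no eigenvalue on $i\mathbb R$.*

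*A periodic flow, always understood to be nonconstant, is hyperbolic if $1$ is an algebraically simple Floquet multiplier and no other multiplier has modulus one.*

*A connecting flow is a flow on $\mathbb R$, neither steady nor periodic, that approaches steady or periodic orbits $\Gamma_\pm$ in $\mathbf H^1$ as $t\to\pm\infty$. Let $\mathcal E^s$ and $\mathcal E^u$ be the spaces of values $\Phi(0)$ of linearized solutions that are bounded in $H$ on $[0,\infty)$ and on $(-\infty,0]$, respectively. The flow is transverse if $\mathcal E^s+\mathcal E^u=H$.*

We use the following standard facts for hyperbolic $\Gamma_\pm$; see [14, Ch. 5, 7, 8] and [6]. The convergence is exponential, with asymptotic phase. The space $\mathcal E^s$ is closed and has finite codimension. Transversality as defined here says that the unstable manifold of $\Gamma_-$ meets the stable manifold of $\Gamma_+$ transversally. The case $\Gamma_-=\Gamma_+$ is allowed.

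LEMMA 2.3. *Flows and solutions of (2.2) on an open interval $I$ are real analytic in $\Omega\times I$.*

*Proof.* We use the parameter trick of [3, 11]. Let $[0,T]\subset I$, and let $\chi\in C_c^\infty(\Omega)$ equal one near a given point. For small $(a,b)\in\mathbb R^3\times\mathbb R$, apply to $v((1+b)t)$ the Piola transform of $x\mapsto x+ta\chi(x)$. The result $\hat v$ is solenoidal and has the same initial and boundary values as $v$.

The transformed equation, with values in $L^2(0,T;H)$, is analytic in $(a,b)$ and in $\hat v-v_b\in H^1(0,T;H)\cap L^2(0,T;\mathbf H^2\cap V)$, because $f$ is analytic. Its linearization with zero initial value is invertible. Hence $\hat v$ is analytic in $(a,b)$. Near the given point, $\hat v(x,t)=v(x+ta,t+tb)$, so Cauchy's estimates give the claim for $t>0$.

The same argument then applies to (2.2), with time reversed for $\Psi$. ∎

### 2.3. Dependence of the Stokes semigroup on the domain.

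A *medium* is a pair $m=(\Omega,\mu)$ with $\Omega\subset D$ open and $0\le\mu\in L^\infty(D)$. We identify $\Omega$ with $(\Omega,0)$ and put $m(\tau)=\tau(\Omega_{\rm ref})$. Define $R_m:\mathbf H^{-1}(\mathbb R^3)\to V(\Omega)$ and a pseudometric $d$ by
$$(\nabla R_mr,\nabla\varphi)+(\mu R_mr,\varphi)=\langle r,\varphi\rangle\quad\forall\varphi\in V(\Omega),\qquad d(m,m')=\|R_m-R_{m'}\|_{L(\mathbf L^2)}.$$
The $R_m$ are self-adjoint on $\mathbf L^2$ and uniformly bounded into $\mathbf H_0^1(D)$. By Rellich's theorem, $d(m_j,m)\to0$ as soon as $R_{m_j}r\rightharpoonup R_mr$ for every $r\in\mathbf L^2$.

As a quadratic form, $R_\Omega$ increases with $\Omega$. Therefore
$$\Omega'\subset\Omega\subset\Omega''\ \Longrightarrow\ d(\Omega,m)\le\max\{d(\Omega',m),d(\Omega'',m)\}.\tag{2.3}$$

The Stokes semigroup of $m$ is $S_m(z)=\psi_z(R_m)$, where $\psi_z(r)=e^{-z/r}$ and $\psi_z(0)=0$. We work in
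$$E=\mathbf H^{5/6}(\mathbb R^3),\qquad E^*=\mathbf H^{-5/6}(\mathbb R^3).$$
Since $H^{5/6}\cdot H^{5/6}\subset H^{1/6}$, the map $F:E\to E^*$ is a continuous quadratic polynomial.

LEMMA 2.4. *i) There are $C,\kappa>0$, depending only on $D$, such that*
$$\|S_m(z)\|_{L(E^*,E)}\le C|z|^{-5/6}e^{-\kappa|z|},\qquad|\arg z|\le\pi/4.\tag{2.4}$$
*The operator $S_m(z)\in L(E^*,E)$ is compact, holomorphic in $z$ and norm continuous in $m$.*

*ii) Let $\bar\tau\in T_{\rm ad}$, $\theta=\tau\circ\bar\tau^{-1}$ and $\theta^*w=w\circ\theta$. Then $\theta^*S_{m(\tau)}(z)(\theta^*)^{-1}$ extends holomorphically to a complex $C^2$-neighborhood of $\bar\tau$, with the bound (2.4). The map $\tau\mapsto m(\tau)$ is continuous.*

*Proof.* i) The spectral theorem gives the bounds $e^{-\kappa|z|}$ in $L(\mathbf L^2)$ and $C|z|^{-1}e^{-\kappa|z|}$ in $L(\mathbf H^{-1},\mathbf H^1)$. The continuous functional calculus gives continuity in $m$ in $L(\mathbf L^2)$. Interpolation and Rellich's theorem yield the claims.

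ii) Put $\bar\Omega=\bar\tau(\Omega_{\rm ref})$ and $Q=\theta'/\det\theta'$. By Piola's identity, $\theta^*V(\theta(\bar\Omega))=QV(\bar\Omega)$. The mass form and the Dirichlet form become forms $M_\theta$ and $a_\theta$ on $V(\bar\Omega)$ that are holomorphic in $\theta$. They differ from the original forms by $O(\|\theta-{\rm id}\|_{C^2})$, in the norms of $\mathbf L^2$ and $\mathbf H^1$ respectively.

Let $\lambda_1$ be the first Dirichlet eigenvalue of $D$. For $|\arg(\lambda+\lambda_1/2)|\le5\pi/6$, the form $\lambda M_\theta+a_\theta$ satisfies the Lax-Milgram condition uniformly, with respect to the squared norm $|\lambda|\|w\|_2^2+\|\nabla w\|_2^2$. The pulled-back resolvent is therefore holomorphic and bounded by $C(1+|\lambda|)^{-1/6}$ in $L(E^*,E)$. Dunford's integral gives the first claim. The second follows from the case $\lambda=0$ and the strong continuity of $\theta^*$. ∎

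## 3. Elimination theorem.

The next theorem shows that, for generic parameters, every zero of an analytic function persists, however degenerate it is. Moreover, the persisting zero is selected by a regular equation that involves only finitely many derivatives of the function. We write $j^rg$ for the collection of $y$-derivatives of $g$ of order at most $r$.

THEOREM 3.1. *Let $\mathcal T$ be a separable metric space, and let $g$ map an open subset of $\mathbb R^n\times\mathcal T$ to $\mathbb R^{n'}$. Assume that $g$ is real analytic in $y\in\mathbb R^n$ and that all its $y$-derivatives are jointly continuous. Then there is a meager set $\mathcal M\subset\mathcal T$ with the following property.*

*If $g(y_0,\tau_0)=0$ and $\tau_0\notin\mathcal M$, there are $r$ and an $\mathbb R^n$-valued map $h$, analytic near $(y_0,j^rg(y_0,\tau_0))$, such that*

1. *$y_0$ is a nondegenerate zero of $y\mapsto h(y,j^rg(y,\tau_0))$;*
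2. *its continuation $y(\tau)$, as a zero of $y\mapsto h(y,j^rg(y,\tau))$, satisfies $g(y(\tau),\tau)=0$ for all $\tau$ near $\tau_0$.*

*Proof.* We use induction on $n$. Cover the domain of $g$ by countably many open products $\mathcal B\times\mathcal U$, with $\mathcal B$ a ball. The set $\mathcal C$ of all $\tau\in\mathcal U$ with $g(\cdot,\tau)\equiv0$ on $\mathcal B$ is closed in $\mathcal U$. Put the nowhere dense sets $\mathcal C\setminus\operatorname{int}\mathcal C$ into $\mathcal M$. If all derivatives of $g(\cdot,\tau_0)$ vanish at $y_0$, then $\tau_0\in\operatorname{int}\mathcal C$, and $h=y-y_0$ works. This also settles $n=0$.

Otherwise $(y_0,\tau_0)$ lies in one of the countably many sets
$$\{\partial^\alpha g_i=0,\ \partial_j\partial^\alpha g_i\ne0\}.$$
Cover each of them by countably many open boxes in which it is a graph $y_j=\gamma(y',\tau)$ over the remaining variables. Let $\tilde g(y',\tau)$ be the restriction of $g$ to this graph. It satisfies the hypotheses with $n-1$ variables, and we add its exceptional set to $\mathcal M$.

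Let $\tilde h$ be the map obtained for $\tilde g$. By implicit differentiation, each derivative of $\tilde g$ is a rational function of derivatives of $g$ on the graph, with a power of $\partial_j\partial^\alpha g_i$ as denominator. Insert these expressions into $\tilde h$ and take $h=(\partial^\alpha g_i,\tilde h)$. ∎

## 4. Application to the Navier-Stokes equations.

### 4.1. The main theorem.

THEOREM 4.1. *Let Assumption 2.1 hold. There is a residual, and hence dense, set of $\tau\in T_{\rm ad}$ for which the following holds in $\tau(\Omega_{\rm ref})$.*

*i) Every steady flow is hyperbolic.*

*ii) Every periodic flow is hyperbolic.*

*iii) Every connecting flow is transverse.*

The main step is Proposition 4.3, which is proved in Sections 4.3–4.6. The theorem is deduced from it in Sections 4.7 and 4.8.

### 4.2. Formulation as Fredholm equations.

We rescale time so that (2.1) reads $\rho^{-1}u_t+Au=F(u)$. For a Banach space $Z$, let $\mathcal C(Z)$ be one of the following spaces of functions $\mathbb R\to Z$.

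* **(S)** The constant functions. Here $\rho=1$.
* **(P)** The continuous $1$-periodic functions. Here the constant $\rho>0$ is an unknown.
* **(C)** The continuous $w$ for which there are $w_\pm$, each of a prescribed type (S) or (P), with $e^{\eta|t|}\|w(t)-w_\pm(t)\|\to0$ as $t\to\pm\infty$. The norm is
$$\sum_\pm\Big(\sup\|w_\pm\|+\sup_{\pm t\ge0}e^{\eta|t|}\|w-w_\pm\|\Big).$$
Here $\rho=\rho_-\chi_-+\rho_+\chi_+$ with $\chi_\pm=(1\pm\tanh t)/2$. At a steady end $\rho_\pm=1$, and at a periodic end $\rho_\pm$ is an unknown. We take $\eta\in(0,1)$ rational and require $\rho_\pm>C_0\eta$, with $C_0=C_0(\kappa)$ large.

Two further problems, **(S′)** and **(P′)**, arise from (S) and (P) by adding an unknown $\beta\in\mathbb R$, a complex field $\phi$ of the same type as $u$, and the equation
$$\rho^{-1}\phi_t+A\phi=F'(u)\phi-i\beta\phi.\tag{4.1}$$
We regard $\phi$ as a pair of real fields, and this factor $i$ as a real $2\times2$ matrix.

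In total there are countably many problems. In each of them write $\mathbf u$ for $u$ or $(u,\phi)$, $\lambda$ for the scalar unknowns, $W=(\mathbf u,\lambda)$, and $\mathbf F(W)$ for the right-hand side. Let $X=\mathcal C(E)$ and $Y=\mathcal C(E^*)$, or three copies of them in (S′) and (P′). These spaces are separable. The problem is
$$\mathcal F_m(W):=\mathbf u-\mathcal S_m(\rho)\mathbf F(W)=0,$$
$$(\mathcal S_m(\rho)r)(t)=\int_0^\infty S_m\Big(\int_{t-\sigma}^t\rho\Big)\rho(t-\sigma)\,r(t-\sigma)\,d\sigma.$$

For $\Omega=\tau(\Omega_{\rm ref})$, let $X^\infty$ be the Fréchet space of those $w$ for which all $\partial_t^jw$ and all $\chi\partial_t^j\partial_x^\alpha w$, $\chi\in C_c^\infty(\Omega)$, belong to $X$. Define $Y^\infty$ in the same way.

LEMMA 4.2. *i) $\mathcal S_m(\rho)\in L(Y,X)$ is holomorphic in the unknowns in $\rho$ and continuous in $m$, locally uniformly in $\rho$. Its pull-back is holomorphic in $\tau$.*

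*ii) Let $m=m(\tau)$ and $\mathcal F_m(W)=0$. In (S), (P), (S′) and (P′), the derivative $\mathcal F_m'(W)$ is Fredholm. A connecting flow with hyperbolic limits solves (C) for small $\eta$, with Fredholm derivative.*

*iii) Every such solution has $\mathbf u\in X^\infty$. If $\mathcal F_m'(W)\dot W=\mathcal S_m(\rho)r$ with $r\in Y^\infty$, then $\dot{\mathbf u}\in X^\infty$.*

*Proof.* i) Use (2.4) and Cauchy's estimates in $z$. For fixed $\sigma$, the integrand defines an operator $Y\to X$ of norm at most $C\sigma^{-5/6}e^{-c\sigma}$. In (C) the shifts cost a factor $Ce^{2\eta\sigma}$, which is absorbed by the choice of $C_0$. Lemma 2.4 and dominated convergence give the claims.

ii) Up to a finite rank operator, the derivative is $I-K$ with $K=\mathcal S_m\partial_{\mathbf u}\mathbf F$. For constant or periodic functions, $K$ is compact by the Arzelà-Ascoli theorem.

A connecting flow belongs to $X$ by exponential convergence with asymptotic phase. Let $X_0$ be the subspace where $w_\pm=0$. The operator induced by $K$ on $X/X_0$ is compact, so it suffices to treat $X_0$.

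Conjugation with $\cosh\eta t$ turns $K|_{X_0}$ into an operator $\tilde K$ on $C_0(\mathbb R;E)$. Let $\tilde K_\pm$ be the corresponding operators for the limit flows and the weights $e^{\pm\eta t}$. For small $\eta>0$, no characteristic exponent of the limit flows has real part $\pm\eta$. The weighted limit equations then have exponential dichotomies, so $I-\tilde K_\pm$ are invertible [14, Sec. 7.2, 7.6].

The operators $\tilde K\chi_\pm-\chi_\pm\tilde K_\pm$ and $\chi_\pm\tilde K-\tilde K_\pm\chi_\pm$ are compact. Indeed, their kernels have compact values, are dominated by $C\sigma^{-5/6}e^{-c\sigma}$, and tend to zero as $|t|\to\infty$. Thus
$$\sum_\pm\chi_\pm(I-\tilde K_\pm)^{-1}\qquad\text{and}\qquad\sum_\pm(I-\tilde K_\pm)^{-1}\chi_\pm$$
are right and left parametrices of $I-\tilde K$.

iii) The kernel in i) is smooth in $t$, and each $\sigma$-derivative costs one power of $\sigma$ near zero. Hence $\mathcal S_m$ gains $1/7$ of a derivative in the Hölder scale of time translations. Products preserve this scale, so iteration gives all time derivatives.

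Each $\partial_t^j\mathbf u(t)$ now solves a stationary Stokes system. Its interior estimates gain two derivatives. They are linear, so they pass to the spaces $\mathcal C(Z)$. The convection terms lose at most $5/3$ derivatives, and a second iteration gives the claim. The linearized equation is treated in the same way. ∎

For $c\in\mathbb R^3$, a unit vector $e$ and $r\ge0$, put
$$\mathcal J(u)=\big(\partial_e^j(c\cdot u)^3\big)_{j=0}^r.$$
Given a ball $O_1\subset\Omega\cap O$, a *feedback* is a map
$$N(u)(x)=p\big(x,\mathcal J(u)(x)\big)\,Bu(x),\qquad p\in C_c^\infty(O_1\times\mathbb R^{r+1}),\quad B=B^T\in\mathbb R^{3\times3}.\tag{4.2}$$
Note that $u=v$ on $O_1$. We write $\mathbf N(\mathbf u)$ for $N(u)$, or for $(N(u),N'(u)\phi)$ in (S′) and (P′).

PROPOSITION 4.3. *For every $\tau_0$ outside a meager subset of $T_{\rm ad}$, there is a ball $O_1\subset\Omega_0\cap O$, $\Omega_0=\tau_0(\Omega_{\rm ref})$, with the following property. If $W_0$ solves one of the above problems in $\Omega_0$ and $\mathcal F_{\Omega_0}'(W_0)$ is Fredholm, then for every feedback $N$*
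$$\mathcal S_{\Omega_0}(\rho_0)\mathbf N(\mathbf u_0)\in\operatorname{ran}\mathcal F_{\Omega_0}'(W_0).\tag{4.3}$$

### 4.3. Reduction to one analytic identity.

Fix one problem and a solution $(W_1,\tau_1)$ with Fredholm derivative. Call a field *entire* if it is a polynomial field times $e^{-|x|^2}$.

The components of $\lambda$ and the functionals $W\mapsto(\mathbf u(t),\varphi)$, with $\varphi$ entire, separate points. Choose $n$ of them that form an isomorphism $\ell$ from the kernel onto $\mathbb R^n$.

Since $w=(I-K)w+Kw$, the range of $\mathcal F'$ and $\mathcal S(Y)$ together span $X$. Finite sums of entire fields times smooth scalar functions of $t$ that lie in $Y^\infty$ are dense in $Y$. Choose such sums $\zeta=(\zeta_1,\dots,\zeta_{n'})$ so that the $\mathcal S\zeta_j$ are a basis of a complement of the range.

The augmented system
$$\mathbf u=\mathcal S_m(\rho)\big(\mathbf F(W)+g\cdot\zeta\big),\qquad\ell(W)=y\tag{4.4}$$
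has an invertible derivative in $(W,g)$ at $(W_1,0)$. By Lemma 4.2 and the uniform contraction principle, it has a unique solution near this point for $y$ in a complex ball around $\ell(W_1)$ and $m$ in a $d$-ball $\mathcal N$ around $m(\tau_1)$. The derivative is invertible at all these solutions.

The resulting function $g_m(y)$ is holomorphic in $y$ and, with all its $y$-derivatives, continuous in $m$. Its zeros correspond to the solutions of $\mathcal F_m=0$ near $W_1$.

The function $g_{m(\tau)}(y)$ is jointly analytic in $(y,\tau)$ on the *whole* open set where $m(\tau)\in\mathcal N$. To see this, take any $\bar\tau$ in that set and pull (4.4) back by $\theta=\tau\circ\bar\tau^{-1}$. We have $v_b\circ\theta=v_b$. The compositions of $f$ and of entire fields with $\theta$ are analytic in $\theta$. The coefficients of the transformed convection term are $C^1$-functions that depend analytically on $\theta\in\mathbf C^2$. The implicit function theorem therefore gives an analytic solution. Its push-forward is continuous in $\tau$, so it is the solution found above.

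By separability, countably many such reductions cover all solutions with Fredholm derivative. Apply Theorem 3.1 to each function $g_{m(\tau)}(y)$. The union of the exceptional sets is the meager set of Proposition 4.3.

From now on let $(W_0,\tau_0)$ be as in that proposition, and let $y_0=\ell(W_0)$. For $m$ in a small open $d$-ball $\mathcal N_0$ centered at $\Omega_0$, the equation $h(y,j^rg_m(y))=0$ has a unique solution $y(m)$ near $y_0$, and this solution is nondegenerate. Put
$$G(m)=g_m(y(m)).\tag{4.5}$$
Then $G$ is continuous on $\mathcal N_0$. The function $G(m(\tau))$ is analytic along line segments and vanishes near $\tau_0$. Consequently
$$G(m(\tau))=0\quad\text{on the component of }\{\tau\in T_{\rm ad}:m(\tau)\in\mathcal N_0\}\text{ containing }\tau_0.\tag{4.6}$$

### 4.4. From boundary variations to interior friction.

Choose a ball $O_1$ and a vector $b_0$ with $\overline{O_1}\subset\Omega_0\cap O$ and $\overline{O_1}+b_0\subset O\setminus\overline{\Omega_0}$.

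LEMMA 4.4. *Let $K\subset O_1$ be a finite union of disjoint closed balls with $\Omega_0\setminus K\in\mathcal N_0$. Then $G(\Omega_0\setminus K)=0$.*

*Proof.* First, removing a line from an open set $\Omega'$ does not change $V(\Omega')$. Let the line be $x'=(x_1,x_2)=0$, and put $H_s=\operatorname{diag}(s,s,1)$. For $\varphi\in\mathcal V(\Omega')$, the homotopy formula gives
$$\varphi=\operatorname{curl}\Xi,\qquad\Xi(x)=\int_0^1H_s\big(\varphi(H_sx)\times(x',0)\big)\,ds=O(|x'|).$$
Take a cutoff $\chi_\delta$ that equals one for $|x'|\le\delta^2$ and zero for $|x'|\ge\delta$, with $|\nabla^j\chi_\delta|\le C|x'|^{-j}/|\log\delta|$ for $j=1,2$. The field $\operatorname{curl}(\chi_\delta\Xi)$ is supported within distance $\delta$ of $\operatorname{supp}\varphi$, and its squared $\mathbf H^1$-norm is $O(1/|\log\delta|)$. Subtracting it from $\varphi$ proves the claim.

Let $x_i$ be the centers of the balls, and let $\Sigma\subset O$ be the union of $K$ and the segments $[x_i,x_i+b_0]$. Denote its open $\delta$-neighborhood by $\Sigma_\delta$. There is a smooth isotopy $\Theta_s$, $0\le s\le1$, compactly supported in $\Sigma_\delta$, with $\Theta_0={\rm id}$ and $\Theta_1(K)\cap\overline{\Omega_0}=\emptyset$. To construct it, first shrink each ball radially. Then move the shrunken balls with a vector field that equals $b_0$ near the segments.

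The admissible domains $\Omega^{s,\delta}=\Theta_s^{-1}(\Omega_0)$ satisfy
$$\Omega_0\setminus\overline{\Sigma_\delta}\subset\Omega^{s,\delta}\subset\Omega_0\cup\Sigma_\delta,\qquad\Omega^{1,\delta}\subset(\Omega_0\cup\Sigma_\delta)\setminus K.$$
As $\delta\to0$, the spaces $V(\Omega_0\setminus\overline{\Sigma_\delta})$ increase to a dense subspace of $V(\Omega_0\setminus\Sigma)=V(\Omega_0\setminus K)$. Since segments are null sets, $V(\Omega_0\cup\Sigma_\delta)$ decreases to $V(\Omega_0)$, and $V((\Omega_0\cup\Sigma_\delta)\setminus K)$ decreases to $V(\Omega_0\setminus K)$. The orthogonal projections onto these spaces converge strongly, so the three families of domains converge with respect to $d$.

By (2.3), the whole path $s\mapsto\Omega^{s,\delta}$ lies in $\mathcal N_0$ for small $\delta$, and $d(\Omega^{1,\delta},\Omega_0\setminus K)\to0$. Now use (4.6) and the continuity of $G$. ∎

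The next lemma is a version of the Brinkman limit of [2, 10]. We include the short proof.

LEMMA 4.5. *For $0\le\mu\in C_c^\infty(O_1)$ there are finite unions $K_\varepsilon\subset O_1$ of disjoint closed balls with $d(\Omega_0\setminus K_\varepsilon,(\Omega_0,\mu))\to0$.*

*Proof.* Take centers $x_i\in\varepsilon\mathbb Z^3$ and radii $r_i=\varepsilon^3\mu(x_i)/(6\pi)$, omitting zero radii. Fix $\varphi\in\mathcal V(\Omega_0)$ and a cutoff $\chi$ that is supported in $|x|<1/2$ and equals one for $|x|\le1/4$. Let $\vartheta(s)=1$ for $s\le1$ and $\vartheta(s)=\frac3{2s}-\frac1{2s^3}$ for $s>1$. With $z=x-x_i$ put
$$w_i=\operatorname{curl}\Big(\tfrac12\chi(z/\varepsilon)\,\vartheta(|z|/r_i)\,\varphi(x_i)\times z\Big),$$
$$\tilde w_i=\operatorname{curl}\Big(\chi\big(z/(4r_i)\big)\int_0^1s\big(\varphi(x_i+sz)-\varphi(x_i)\big)\times z\,ds\Big).$$
Then $\varphi_\varepsilon=\varphi-\sum(w_i+\tilde w_i)$ belongs to $V(\Omega_0\setminus K_\varepsilon)$. We have
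$$\|\nabla w_i\|_2^2\le Cr_i,\qquad\|w_i\|_2^2\le Cr_i^2\varepsilon,\qquad\|\nabla\tilde w_i\|_2^2\le Cr_i^3.$$
Hence $\sum w_i\rightharpoonup0$ and $\sum\tilde w_i\to0$ in $\mathbf H^1$.

For $r_i<|z|<\varepsilon/4$, the field $w_i$ is Stokes' solution for a translating sphere. With the corresponding cut-off pressure $\pi_i$,
$$-\Delta w_i+\nabla\pi_i=\frac3{2r_i}\varphi(x_i)\,\mathcal H^2|_{\{|z|=r_i\}}-\varrho_i,$$
where $\varrho_i$ is supported in $|z|\le\varepsilon/2$ and $|\varrho_i|\le Cr_i\varepsilon^{-3}\le C$. Integration gives $\int\varrho_i=6\pi r_i\varphi(x_i)$. Therefore $\sum\varrho_i\rightharpoonup\mu\varphi$ in $\mathbf L^2$.

Let $r\in\mathbf L^2$, and let $u$ be a weak limit point of $u_\varepsilon=R_{\Omega_0\setminus K_\varepsilon}r$. Testing with $\varphi_\varepsilon$ gives
$$(r,\varphi_\varepsilon)=(\nabla u_\varepsilon,\nabla\varphi)+\Big(u_\varepsilon,\sum\varrho_i\Big)+o(1).$$
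In the limit, $u=R_{(\Omega_0,\mu)}r$. ∎

Lemmas 4.4 and 4.5 show that
$$G(\Omega_0,\mu)=0\quad\text{for all }0\le\mu\in C_c^\infty(O_1)\text{ with small }\|\mu\|_\infty.\tag{4.7}$$

### 4.5. Oscillating perturbations.

The domain $\Omega_0$ is now fixed. Let $\mathcal D$ be the complex vector space of $\mathbb C^3$-valued maps $N(u)$ that are polynomials in $u$ and finitely many of its spatial derivatives, with coefficients in $C_c^\infty(O_1)$. Such terms may be of high order, so we treat them only as formal power series.

Let $N_s=\sum s_iN_i$ be a finite sum with $N_i\in\mathcal D$. The system
$$\rho^{-1}\mathbf u_t+A\mathbf u=\mathbf F(W)+\mathbf N_s(\mathbf u)+g\cdot\zeta,\qquad\ell(W)=y\tag{4.8}$$
has a unique formal solution in powers of $(y-y_0,s)$ with constant term $(W_0,0)$. Indeed, each coefficient solves the linearization of (4.4), with a right-hand side in $Y^\infty$ built from earlier coefficients. By Lemma 4.2 iii) and the closed graph theorem, this linear solution operator is continuous from $Y^\infty\times\mathbb C^n$ to $X^\infty$ and the scalar unknowns.

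Applying (4.5) to the series $g$ gives a formal series $G[N_s]$ in $s$. Each of its coefficients is a polynomial in finitely many coefficients of $g$. We write $\partial_NG[N_s]$ for the derivative of $G[N_s+\sigma N]$ at $\sigma=0$. It is linear in $N$.

Call a subspace $\mathcal L\subset\mathcal D$ *null* if $G[N_s]=0$ for every finite family $N_i\in\mathcal L$.

The scalar potentials $a(x)u$ form a null space. For $N_s=-\sum s_i\mu_iu$ with $\mu_i\ge0$, the series converges by the implicit function theorem. It vanishes for small $s_i\ge0$ by (4.7), and hence identically. The nonnegative functions span $C_c^\infty(O_1)$.

For a unit vector $\xi$, let $P_\xi=I-\xi\xi^T$, and let $\mathcal D_\xi\subset\mathcal D$ consist of the maps that contain only derivatives in directions orthogonal to $\xi$. For $N_\pm\in\mathcal D_\xi$ define
$$(N_+\circ_\xi N_-)(u)=N_+'(u)[P_\xi N_-(u)]+N_-'(u)[P_\xi N_+(u)].$$

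LEMMA 4.6. *Let $N_\pm\in\mathcal D_\xi$ and $N_\pm^\omega=e^{\pm i\omega\xi\cdot x}N_\pm$. Assume that each $N_i$ is the sum of an element of $\mathcal D_\xi$ and a linear term $C_i(x)\partial_\xi u$, and put $C_s=\sum s_iC_i$. Then, coefficientwise in $s$, as $\omega\to\infty$,*
$$\partial_{N_+^\omega}\partial_{N_-^\omega}G[N_s]=\omega^{-2}\partial_{N^{(2)}}G[N_s]+\omega^{-3}\partial_{N^{(3)}}G[N_s]+O(\omega^{-4}).\tag{4.9}$$
*Here $N^{(j)}=N_+'[Z_j^-]+N_-'[Z_j^+]$, where $Z_j^\pm\in\mathcal D$ depends polynomially on $s$. We have $Z_2^\pm=P_\xi N_\pm$, so that $N^{(2)}=N_+\circ_\xi N_-$. If $\xi\cdot N_\pm=0$, then*
$$P_\xi Z_3^\pm=\pm iP_\xi(2\partial_\xi-u\cdot\xi+C_s)N_\pm.\tag{4.10}$$

*Proof.* Let $u$ be any smooth solenoidal field, and put
$$Lz=\rho^{-1}z_t-\Delta z+u\cdot\nabla z+z\cdot\nabla u-N_s'(u)z.$$
Then
$$L(e^{\pm i\omega\xi\cdot x}Z)=e^{\pm i\omega\xi\cdot x}(\omega^2Z+\omega L_\pm Z+LZ),\qquad L_\pm=\mp i(2\partial_\xi-u\cdot\xi+C_s).$$
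We solve $Lz^\pm+\nabla\pi^\pm=N_\pm^\omega(u)$ approximately by
$$z^\pm=\operatorname{curl}\Big(e^{\pm i\omega\xi\cdot x}\sum_{j=3}^{J}\omega^{-j}\Xi_j^\pm\Big),\qquad\pi^\pm=e^{\pm i\omega\xi\cdot x}\sum_{j=1}^{J-2}\omega^{-j}\pi_j^\pm,\qquad\xi\cdot\Xi_j^\pm=0.$$
The amplitude of $z^\pm$ at order $\omega^{-j}$ is $Z_j^\pm=\pm i\xi\times\Xi_{j+1}^\pm+\operatorname{curl}\Xi_j^\pm$. For $2\le j<J$ we require
$$Z_j^\pm+L_\pm Z_{j-1}^\pm+LZ_{j-2}^\pm\pm i\xi\pi_{j-1}^\pm+\nabla\pi_{j-2}^\pm=\delta_{j2}N_\pm(u).$$
The component orthogonal to $\xi$ determines $\Xi_{j+1}^\pm$, and the parallel component determines $\pi_{j-1}^\pm$. All amplitudes are polynomials in space and time derivatives of $u$, with compact support in $O_1$. The cases $j=2,3$ give the stated formulas, since $\pi_1^\pm=0$ when $\xi\cdot N_\pm=0$. The remainder is $e^{\pm i\omega\xi\cdot x}$ times an amplitude of order $\omega^{2-J}$.

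Introduce variables $\sigma_\pm$ and compute modulo $\sigma_\pm^2$. Let $(u,\lambda,g)$ be the formal solution of (4.8) for the perturbation
$$N_s+\sigma_+\sigma_-\big(\omega^{-2}N^{(2)}+\omega^{-3}N^{(3)}\big).$$
Insert $u+\sigma_+z^++\sigma_-z^-$, with the same $\lambda$ and $g$, into (4.8) for the perturbation $N_s+\sigma_+N_+^\omega+\sigma_-N_-^\omega$. Pressure gradients vanish in $V^*$. At order $\sigma_\pm$, only the above remainders are left. At order $\sigma_+\sigma_-$, the correctors contribute
$$(N_+^\omega)'z^-+(N_-^\omega)'z^++N_s''[z^+,z^-]-\operatorname{div}(z^+\otimes z^-+z^-\otimes z^+).$$
The exponentials cancel in this expression, and it equals $\omega^{-2}N^{(2)}+\omega^{-3}N^{(3)}+O(\omega^{-4})$ in $Y^\infty$. By integration by parts, the change in $\ell(W)$ is smaller than any power of $1/\omega$.

The construction does not use the equation for $u$, so it can be differentiated with respect to $u$. In (S′) and (P′), differentiate in the direction of the real and imaginary parts of $e^{i\beta\rho t}\phi$ and then remove the exponential factor. This gives correctors for (4.1) with the same remainder bounds.

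Fix a coefficient of $g$. By the recursion for (4.8), it is a continuous polynomial in the perturbations and in any added source terms. It involves finitely many seminorms, which do not depend on $J$. Modulo $\sigma_\pm^2$, a term containing the residual of order $\sigma_+\sigma_-$ has no oscillating factor, so it is $O(\omega^{-4})$. A term containing a residual of order $\sigma_\pm$ is $O(\omega^{C-J})$, with $C$ independent of $J$. For large $J$, the two series $g$ thus agree in this coefficient up to $O(\omega^{-4})$. The same then holds for $G$, and the coefficient of $\sigma_+\sigma_-$ is (4.9). ∎

### 4.6. Generation of the feedback terms.

LEMMA 4.7. *Let $\mathcal L\subset\mathcal D_\xi$ be null, and let $N_\pm^\omega\in\mathcal L$ for all $\omega$. Then $\mathcal L+\mathbb C\,(N_+\circ_\xi N_-)$ is null.*

*Proof.* Put $N=N_+\circ_\xi N_-$. Suppose that $\partial_N^jG[N_s]=0$ for all families in $\mathcal L$, as is the case for $j=0$. Apply (4.9) to $N_s+\sigma N$ and take the coefficient of $\sigma^j$. The left side vanishes. Multiplying by $\omega^2$ and letting $\omega\to\infty$ gives the assertion for $j+1$. ∎

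LEMMA 4.8. *For every unit vector $e$ there is a null space containing all maps $a(x)\,p(\mathcal J(u))\,Bu$, where $a\in C_c^\infty(O_1)$, $p$ is a polynomial, $B$ is symmetric, and $c$ and $r$ are arbitrary.*

*Proof.* Choose coordinates with $e=e_1$, write $\partial=\partial_1$, and let $E_{ij}$ be the matrix units. Throughout, $b\in C_c^\infty(O_1)$ equals one near the support of $a$.

*Step 1: symmetric potentials.* We have $(au)\circ_\xi(bu)=2aP_\xi u$, and the $P_\xi$ span the symmetric matrices. Nullity involves only finitely many elements at a time. So Lemma 4.7 shows that the space $\mathcal L_1$ of all symmetric potentials $B(x)u$ is null.

*Step 2: a first nonlinear term.* Put $B_+=E_{22}-E_{33}$, $B_-=E_{23}+E_{32}$ and $J_1=E_{32}-E_{23}$. Then
$$B_-B_+=J_1=-B_+B_-,\qquad B_-J_1B_+=P_{e_1}=-B_+J_1B_-.$$
Define
$$K_a(u)=J_1\big(2a\,\partial u+(\partial a)u-au_1u\big).$$
We claim that $\mathcal L_2=\mathcal L_1+\{K_a:a\in C_c^\infty(O_1)\}$ is null.

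Let $N_s$ be a combination of symmetric potentials and terms $s_iK_{a_i}$, and put $a_s=\sum s_ia_i$. Apply Lemma 4.6 with $\xi=e_1$, $N_+=aB_+u$, $N_-=bB_-u$ and $C_s=2a_sJ_1$. Then $N^{(2)}=0$, and (4.10) gives
$$\begin{aligned}N^{(3)}&=iB_-(2\partial-u_1+2a_sJ_1)(aB_+u)-iaB_+(2\partial-u_1+2a_sJ_1)(B_-u)\\&=2i\big(K_a+2aa_sP_{e_1}u\big).\end{aligned}$$
Suppose that, for all such families, $G[N_s]$ vanishes up to total degree $j$ in the variables belonging to the $K_{a_i}$. Step 1 gives this for $j=0$. All derivatives of $G$ in the directions of symmetric potentials then vanish up to degree $j$ as well. By (4.9), so does $\partial_{K_a}G[N_s]$, for every $a$. This is the assertion for $j+1$, and the claim follows.

*Step 3: linear changes of the velocity.* Let $\mathcal L$ be the smallest space that contains $\mathcal L_2$ and is closed under $\circ_{e_2}$ and $\circ_{e_3}$. Its elements contain only the derivative $\partial$. Each stage of its construction is invariant under multiplication by $e^{i\omega x_2}$ and $e^{i\omega x_3}$. Hence $\mathcal L$ is null by Lemma 4.7.

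Let $N\in\mathcal L$, and take its product with a symmetric potential that equals a constant $B$ near the support of $N$. This gives
$$N'(u)[Mu]+M^TN(u)\in\mathcal L,\qquad M=P_{e_2}B\ \text{ or }\ M=P_{e_3}B.$$
These matrices $M$ span $\mathbb R^{3\times3}$. The displayed expression is the derivative at $T=I$ of $T^TN(Tu)$, which is a polynomial in $T$ with values in a finite-dimensional space. It follows that
$$T^TN(Tu)\in\mathcal L\quad\text{for all }N\in\mathcal L,\ T\in\mathbb R^{3\times3}.\tag{4.11}$$
Thus $N$ may be pulled back like the one-form $N(u)\cdot du$.

Scalar $T$ separate the linear and quadratic parts of $K_a$. After a cyclic permutation of the components we find, with $J_3=E_{21}-E_{12}$,
$$D_a(u):=J_3\big(2a\,\partial u+(\partial a)u\big)\in\mathcal L,\qquad au_3J_3u\in\mathcal L.$$

*Step 4: a differential ring.* Write $\circ=\circ_{e_3}$ and $P=P_{e_3}$. Let $q,q'$ be polynomials in $u_3,\partial u_3,\partial^2u_3,\dots$, and let $M=PMP$ and $M'=PM'P$. A variation in the range of $P$ does not change $u_3$. Therefore
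$$(aqMu)\circ(bq'M'u)=aqq'(MM'+M'M)u.\tag{4.12}$$
So the set $\mathcal R$ of those $q$ with $aqPu\in\mathcal L$ for all $a$ is a ring containing the constants.

This ring is closed under $\partial$. Let $q\in\mathcal R$ and $M=E_{11}-E_{22}$. Then $bqMu\in\mathcal L$ by (4.12). Since $MJ_3=-J_3M$,
$$D_a\circ(bqMu)=2a(\partial q)J_3Mu.$$
The matrix $J_3M$ is symmetric and has square $P$. One more use of (4.12) gives $\partial q\in\mathcal R$.

Next, $u_3^3\in\mathcal R$. The product of $au_3J_3u$ and $bu_3J_3u$ is $-2au_3^2Pu$, which is the one-form $-au_3^2\,d(u_1^2+u_2^2)$. By (4.11) and polarization, $a\,Q\,dQ'\in\mathcal L$ for all quadratic forms $Q,Q'$. The identity
$$u_1u_3\,d(u_2u_3)-u_2u_3\,d(u_1u_3)=u_3^2(u_1\,du_2-u_2\,du_1)$$
shows that $au_3^2J_3u\in\mathcal L$. Its product with $bu_3J_3u$ is $-2au_3^3Pu$.

Hence $\mathcal R$ contains every polynomial in the $\partial^j(u_3^3)$. Finally apply (4.11) with $Tu=(c'\cdot u,0,c\cdot u)$. This gives the assertion for $B=c'c'^T$, and these matrices span the symmetric ones. ∎

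*Proof of Proposition 4.3.* Let $N$ be a real map as in Lemma 4.8. Since $G[sN]=0$, inserting the selected series $y(s)$ into the solution of (4.8) gives a formal solution with $g=0$. Its first-order coefficient $\dot W$ satisfies $\mathcal F'(W_0)\dot W=\mathcal S\mathbf N(\mathbf u_0)$.

A general $p$ in (4.2) is a $C^1$-limit, on compact sets, of finite sums $\sum a_i(x)p_i$ with polynomials $p_i$ and a common compact support in $x$. Because $\mathbf u_0\in X^\infty$, the corresponding terms $\mathbf N(\mathbf u_0)$ converge in $Y$. The range of a Fredholm operator is closed, so (4.3) follows. ∎

### 4.7. Localization along an orbit.

In the next lemma a periodic flow is scaled to have minimal period one, and $t$ is taken modulo one. For a steady flow the variable $t$ is omitted.

LEMMA 4.9. *Let $v$ be a steady, periodic or connecting flow in $\Omega_0$, and let $v(t_0)\not\equiv0$. For a dense set of $x_0\in O_1$ we have $v(x_0,t_0)\ne0$, and the following holds.*

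*i) For every symmetric $B$ and every smooth $b(x,t)$ supported sufficiently close to $(x_0,t_0)$, there is a feedback with $N(u)=bBv$.*

*ii) Let $\varphi\in V(\Omega_0)\setminus\mathbb Rv_t(t_0)$ be analytic in $\Omega_0$. There is a scalar-valued linear differential operator $\Lambda(x,t,\partial_x)$ with smooth real coefficients and $(\Lambda\varphi)(x_0,t_0)\ne0$ such that, for all $b,B$ as in i), some feedback satisfies*
$$N(u)=0,\qquad N'(u)z=b\,(\Lambda z)\,Bv.$$

*Proof.* Let $v$ be nonsteady, and let $\Gamma$ be the closure of its orbit. This set is compact in $\mathbf C^\infty(O_1)$ and consists of at most three orbits. By uniqueness and Lemma 2.3, $t\mapsto v(t)$ is injective, $v_t(t_0)\ne0$, and a connecting flow does not meet its limit orbits $v_\pm$.

Choose $x_0$ at which none of the analytic fields $v(t_0)$, $v_t(t_0)$ and, in the connecting case, $v(t_0)-v_\pm(0)$ vanishes. Such points are dense. We prove both assertions together; for i) the conditions on $\varphi$ are omitted.

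*Choice of $c$.* The fields $z-v(t_0)$, $z\in\Gamma\setminus\{v(t_0)\}$, and $\varphi-\gamma v_t(t_0)$, $\gamma\in\mathbb R$, form finitely many smooth curves or points in $V\setminus\{0\}$.

A field $w\in V\setminus\{0\}$ cannot have a constant direction, because it is solenoidal and has compact support. So $w(x')\times w(x'')\ne0$ for two points $x',x''$, and this persists for nearby $w$ on the curve. If $c\cdot w\equiv0$, then $c$ is parallel to this cross product. The exceptional directions therefore lie on countably many smooth curves in the unit sphere.

Choose $c$ outside these curves and not orthogonal to the values at $x_0$ of the fields used to select $x_0$.

*Choice of $e$ and $r$.* By analyticity in time, only countably many $z\in\Gamma\setminus\{v(t_0)\}$ satisfy $c\cdot z(x_0)=c\cdot v(x_0,t_0)$. For each of them, the analytic function $c\cdot(z-v(t_0))$ has a nonzero Taylor term at $x_0$. So does $c\cdot\varphi_1$, where $\varphi_1=\varphi-\gamma v_t(t_0)$ is chosen with $c\cdot\varphi_1(x_0)=0$. Choose $e$ on which none of these countably many homogeneous polynomials vanishes.

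Then $\mathcal J(z)(x_0)\ne\mathcal J(v(t_0))(x_0)$ for every $z\in\Gamma\setminus\{v(t_0)\}$, if $r$ is large. On a short arc around $v(t_0)$, the component $\mathcal J_0=(c\cdot v)^3$ suffices, since its time derivative is nonzero. By compactness, one value of $r$ works on the rest of $\Gamma$. After increasing $r$, there is also $j\le r$ with
$$(\mathcal J_j'\varphi_1)(x_0)=3\,\partial_e^j\big((c\cdot v(t_0))^2\,c\cdot\varphi_1\big)(x_0)\ne0.$$

*Construction.* Denote the variables of $p$ by $(x,\alpha_0,\dots,\alpha_r)$. Near $(x_0,t_0)$, solve $\alpha_0=\mathcal J_0(v)(x,t)$ for $t=\vartheta(x,\alpha_0)$. Let $\chi$ be a cutoff that equals one near $(x_0,\mathcal J(v(t_0))(x_0))$. If its support is small, the points $(x,\mathcal J(z)(x))$, $z\in\Gamma$, meet this support only for $z=v(t)$ with $(x,t)$ near $(x_0,t_0)$. Put
$$p_1=\chi\,b\big(x,\vartheta(x,\alpha_0)\big),\qquad p_2=p_1\cdot\Big(\alpha_j-\mathcal J_j(v)\big(x,\vartheta(x,\alpha_0)\big)\Big).$$
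Then $p_1$ gives i), and $p_2$ gives ii) with
$$\Lambda=\mathcal J_j'-\frac{\partial_t\mathcal J_j(v)}{\partial_t\mathcal J_0(v)}\,\mathcal J_0'.$$
Indeed, $\Lambda v_t=0$, and so $\Lambda\varphi=\mathcal J_j'\varphi_1\ne0$ at $(x_0,t_0)$.

For steady $v$, take any $x_0$ with $v(x_0)\ne0$. Choose $c,e,j$ with $(\mathcal J_j'\varphi)(x_0)\ne0$, and use $p_1=\chi b(x)$ and $p_2=p_1\cdot(\alpha_j-\mathcal J_j(v)(x))$. ∎

### 4.8. Proof of Theorem 4.1.

Let $\tau_0$ be as in Proposition 4.3. The steady flow $v\equiv0$, if it occurs, is hyperbolic. For any other flow put $L=\rho^{-1}\partial_t+A-F'(u)$. The first component of (4.3) says that, for every feedback $N$, the equation
$$L\dot u-\dot\rho\rho^{-2}u_t=N(u)\tag{4.13}$$
has a solution $(\dot u,\dot\rho)$ in the corresponding space.

We use one observation three times. Let $\Psi$ solve the adjoint equation. Suppose that, for a dense set of times $t_0$, we have $\Psi\cdot Bv=0$ at the points $(x_0,t_0)$ of Lemma 4.9, for all symmetric $B$. Since $v(x_0,t_0)\ne0$, the vectors $Bv$ span $\mathbb R^3$. So $\Psi$ vanishes on $O_1$, and Lemma 2.3 gives $\Psi\equiv0$.

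*Step 1: nondegeneracy.* Suppose that $0$ is an eigenvalue at a steady flow, or that the multiplier $1$ of a periodic flow is not algebraically simple. Then there is a real adjoint solution $\Psi\ne0$, steady or periodic respectively, with $\int_0^1(u_t,\Psi)\,dt=0$. In the periodic case this follows from a dimension count if the geometric multiplicity is at least two, and from the Jordan chain over $u_t$ otherwise.

Pairing (4.13) with $\Psi$ gives $\int_0^1(N(u),\Psi)\,dt=0$ for all feedbacks. Lemma 4.9 i) and the observation give $\Psi=0$, a contradiction.

*Step 2: hyperbolicity.* Suppose that (4.1) has a solution $\phi\ne0$, with $\beta\ne0$ in the steady case and $e^{i\beta\rho}\ne1$ in the periodic case. Let $\psi\ne0$ be a steady or periodic null vector of $(L+i\beta)^*$. Then $\Phi=e^{i\beta\rho t}\phi$ and $\Psi=e^{i\beta\rho t}\psi$ solve the rescaled equations (2.2).

If the flow is periodic and the multiplier is $-1$, choose $\Phi$ and $\Psi$ real. Otherwise multiply $\psi$ by a constant of modulus one. In both cases we can arrange that $\int_0^1(\phi,\psi)\,dt$ is real.

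Apply Proposition 4.3 to (S′) or (P′), with a feedback satisfying $N(u)=0$. By Step 1, (4.13) forces $\dot\rho=0$ and $\dot u\in\mathbb Ru_t$. Subtracting a multiple of the homogeneous solution $(u_t,\phi_t)$, we may assume $\dot u=0$. The second component of (4.3) becomes
$$(L+i\beta)\dot\phi+i\dot\beta\phi=N'(u)\phi,\qquad\dot\beta\in\mathbb R.$$
Pairing with $\psi$ yields
$$\operatorname{Re}\int_0^1\!\int_{\Omega_0}N'(u)\Phi\cdot\overline\Psi\,dx\,dt=0.\tag{4.14}$$

Let $(x_0,t_0)$ be as in Lemma 4.9, and suppose that $\gamma=(\overline\Psi\cdot Bv)(x_0,t_0)\ne0$. Put $\varphi=\operatorname{Re}(\gamma\Phi(t_0))$. Eigenvectors for distinct eigenvalues or multipliers are linearly independent, and $\gamma$ is real when the multiplier is $-1$. Therefore $\varphi\notin\mathbb Rv_t(t_0)$.

For the feedback of Lemma 4.9 ii), the integrand in (4.14) is $b$ times a continuous function whose real part at $(x_0,t_0)$ is $\Lambda\varphi\ne0$. A concentrated $b\ge0$ contradicts (4.14). So $\gamma=0$ for every $B$, and the observation gives $\Psi=0$, a contradiction. This proves i) and ii).

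*Step 3: transversality.* Let $v$ be a connecting flow. Its limits are hyperbolic by Step 2, so Proposition 4.3 applies to (C).

Suppose that the closed space $\mathcal E^s+\mathcal E^u$ is not $H$, and choose $\Psi_0\ne0$ orthogonal to it. Let $\mathcal U(t,t')$ be the evolution operator of $L$, and put $\Psi(t)=\mathcal U(0,t)^*\Psi_0$ for $t\le0$.

Take a feedback from Lemma 4.9 i), with $b$ supported in a time interval $(t_1,0)$. As $t\to\pm\infty$, equation (4.13) gives the homogeneous equations on the limit orbits. At a periodic end, Step 1 then implies $\dot\rho_\pm=0$. Thus $\dot u$ is a bounded solution of $L\dot u=bBv$, and
$$\dot u(0)=\mathcal U(0,t_1)\dot u(t_1)+\int_{t_1}^0\mathcal U(0,t)\,\mathbb P(\rho\,bBv)\,dt,$$
where $\mathbb P$ is the Leray projection. The left side lies in $\mathcal E^s$, and the first term on the right lies in $\mathcal E^u$. Hence
$$\iint\rho\,b\,\Psi\cdot Bv\,dx\,dt=0.$$
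The observation gives $\Psi(t)=0$ for $t<0$. Letting $t\to0$ yields $\Psi_0=0$, a contradiction. This proves iii). ∎

## 5. Differentiability of the state and of the mean drag.

We finally return to shape derivatives. No smallness of the data is needed for the following result.

COROLLARY 5.1. *Let Assumption 2.1 hold, and let $\tau_0$ belong to the residual set of Theorem 4.1.*

*i) In $\tau_0(\Omega_{\rm ref})$ there are finitely many steady flows and at most countably many periodic orbits.*

*ii) Each of them has a continuation $v_\tau=v_b+u_\tau$ to all $\tau$ that are $C^2$-close to $\tau_0$, locally unique up to time shifts. For a periodic flow with a suitable choice of phase, the period $T(\tau)$ and the map*
$$\tau\mapsto\big[(x,t)\mapsto u_\tau(\tau(x),T(\tau)t)\big]\in C(\mathbb R/\mathbb Z;E)$$
*are real analytic with respect to the $C^2$-norm. For a steady flow, $\tau\mapsto u_\tau\circ\tau\in E$ is real analytic.*

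*Proof.* In (S) the derivative $\mathcal F'$ is invertible. In (P) it has index one, and its kernel is spanned by $(u_t,0)$, so it is onto. In both cases $n'=0$ in (4.4), and the pull-back argument of Section 4.3 gives ii). Local uniqueness and separability give the countability in i).

The field $v_b$ has no net flux through any boundary component. Leray's a priori bound [23, Ch. II] therefore shows that the set of steady flows is compact. Its points are isolated, so it is finite. ∎

**Example: Mean drag in periodic flow.** Let $\Omega_{\rm ref}$ be a container from which a compact body has been removed. Assume that $v_b=0$ on the body and that $\overline O$ lies in the container. Choose a smooth solenoidal field $\Phi_d$ with compact support in the container that equals a given unit vector near the body and near $\overline O$. Testing the equations with $\Phi_d$ shows that the mean force on the body in this direction is
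$$c_d(\tau)=\frac1{T(\tau)}\int_0^{T(\tau)}\!\int_{\tau(\Omega_{\rm ref})}\Big(f\cdot\Phi_d+\nu\,v_\tau\cdot\Delta\Phi_d+(v_\tau\otimes v_\tau):\nabla\Phi_d\Big)\,dx\,dt.$$
After transformation to $\Omega_{\rm ref}$, this is an analytic function of $\tau$ and of the pulled-back velocity in $C(\mathbb R/\mathbb Z;\mathbf L^2)$. Thus, under Assumption 2.1 and at any fixed Reynolds number, a generic body has the following property: the mean drag along each of its steady or periodic flows has Fréchet shape derivatives of all orders.
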